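# Additive Classifiers Explained to Any Precision: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Moshkovitz and Katz classified the complexity of explaining Generalized Additive Models (GAMs). In their classification, completion counts (CC) and SHAP values of classifiers are #P-hard in every setting, and only enumerable discrete inputs admit a pseudo-polynomial algorithm. We replace this uniform verdict with tight bounds on the time needed to compute $b$ bits of either explanation. For every finite library of piecewise polynomial components, the answer depends only on the number of *plateaus*, the values that a component takes with positive probability. With $n$ features and up to polynomial factors: (i) with no plateau, CC takes time $2^{\Theta(\sqrt b)}$ and SHAP takes $2^{\Theta(\sqrt{b\log n})}$; (ii) with one plateau, CC takes $2^{\Theta(\sqrt{b\log b})}$ and SHAP takes $2^{\Theta(b)}$; and (iii) with two or more, both take $2^{\Theta(b)}$. The algorithms are deterministic and allow binary weights. The lower bounds assume the Exponential Time Hypothesis and hold for each individual component.

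## 1 Introduction

A GAM adds up one function per feature, and this structure is widely taken to make it interpretable. Bassan, Moshkovitz and Katz [1] tested that view by classifying explanation queries across component types and input domains. Their Theorem 1 ranks enumerable discrete domains as easier to explain than continuous ones.

For two queries, the classification says little about what can be computed. CC and classification SHAP are #P-hard in every row of their table, and the rows differ only by an algorithm that needs discrete inputs and unary weights. Both queries return real numbers, so it is natural to ask for them within error $\varepsilon=2^{-b}$. Known knapsack-counting techniques [5–8] give time polynomial in $1/\varepsilon$, which is exponential in $b$.

**Our contributions.** We determine the optimal dependence on $b$, up to constants in the exponent, for both queries and every finite library of components (Theorem 1). We also extend the algorithms to splines that are given as part of the input (Theorem 2).

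**Key insights.**

- **Measured by precision, the ranking of domains is reversed.** Continuous components without plateaus admit algorithms that are subexponential in $b$. No non-constant discrete component does.
- **The component type matters only through its plateaus.** A leaky ReLU, a ReLU and a ReLU clipped from above give three different complexities.
- **SHAP is harder than CC.** With at most one plateau, CC takes polynomial time multiplied by $\varepsilon^{-o(1)}$. SHAP has no such algorithm for any library.

Section 6 outlines the arguments, and the appendix gives the full proofs.

## 2 Preliminaries

**Complexity assumption.** We use one standard consequence of the Exponential Time Hypothesis (ETH), which follows from sparsification [9] and the textbook reduction from 3-SAT. There is $\delta_0>0$ such that Subset Sum on $\ell$ nonnegative integers of $O(\ell)$ bits cannot be solved in time $O(2^{\delta_0\ell})$.

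**Setting.** A GAM classifier is
$$f(z)=\operatorname{step}\Big(\beta_0+\sum_{i=1}^n\beta_if_i(z_i)\Big),$$
where $\operatorname{step}(u)$ is $1$ for $u\ge0$ and $0$ otherwise. The $\beta_i$ are rationals written in binary. Features are independent, as in [1]. We write $N$ for the input length, and logarithms are in base 2.

## 3 Dimensions of the Analysis

### 3.1 Dimension 1: The input domain

The domain of a feature is a finite disjoint union of *pieces*. A piece is a rational point or a bounded interval with rational endpoints. Each piece has a positive rational probability, spread uniformly over it. This covers enumerable discrete features, continuous features with uniform or histogram distributions, and mixtures of the two.

### 3.2 Dimension 2: The component model

Fix a degree bound $r\ge1$. A *component* is a feature distribution together with a function $g$ that is a rational polynomial of degree at most $r$ on each piece. Splines, univariate ReLU networks and univariate tree ensembles all have this form.

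**Definition 1.** A *plateau* of $g$ is a value $v$ with $\Pr[g(z)=v]>0$. The *flatness* of $g$ is the largest ratio $\operatorname{osc}(g)/\operatorname{osc}(g|_J)$ over pieces $J$ on which $g$ is non-constant, where $\operatorname{osc}=\sup-\inf$. If there is no such piece, the flatness is $1$.

A *library* is a nonempty finite set of non-constant components. A GAM over a library takes each $f_i$ from it, with unrestricted $n$ and $\beta_i$.

**Remark on boosted trees.** A univariate tree ensemble is constant between consecutive split thresholds, so it has linearly many pieces. Its minimum, maximum and mean are therefore computable in polynomial time. The algorithms of [1] then solve the sufficient-reason, contrastive and regression-SHAP queries in polynomial time for Explainable Boosting Machines (EBMs), although [1] lists these cases as hard on general discrete and continuous domains. The reduction there treats the test $x\ge2^j$ as reading bit $j$ of $x$, which it does not do. We use none of those hardness claims.

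### 3.3 Dimension 3: The explanation type

Let $v(S)=\mathbb E_z f(x_S;z_{\bar S})$ for a rational input $x$.

> **CC.** *Input:* $f$, $x$, $S\subseteq[n]$ and $b$. *Output:* $\Pr_z[f(x_S;z_{\bar S})=f(x)]$, within additive error $2^{-b}$.

> **SHAP.** *Input:* $f$, $x$, $i\in[n]$ and $b$. *Output:* $\phi_i=\sum_{S\not\ni i}\frac{|S|!(n-|S|-1)!}{n!}\big(v(S\cup\{i\})-v(S)\big)$, within additive error $2^{-b}$.

## 4 Main Complexity Results

**Theorem 1.** *Fix any library, and let $a$ be the largest number of plateaus of one of its members. The complexity of explaining GAMs over this library is as follows.*

| Plateaus | Examples | CC | SHAP |
|---|---|---|---|
| $a=0$ | splines with no constant piece, leaky ReLU | $2^{\Theta(\sqrt b)}$ | $2^{\Theta(\sqrt{b\log n})}$ |
| $a=1$ | ReLU on $[-1,1]$, zero-inflated features | $2^{\Theta(\sqrt{b\log b})}$ | $2^{\Theta(b)}$ |
| $a\ge2$ | discrete features, boosted trees, clipped ReLU | $2^{\Theta(b)}$ | $2^{\Theta(b)}$ |

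*An entry $2^{\Theta(E)}$ means that a deterministic algorithm runs in time $(Nb)^{O(1)}2^{O(E)}$, and that under ETH, for some $\delta>0$, no algorithm runs in time $(Nb)^{O(1)}2^{\delta E}$.*

The fast algorithms do not need a fixed library.

**Theorem 2.** *Suppose the components are given in the input, have no plateau, have at most $m$ pieces ($m\ge2$), and have flatness at most $\kappa$. Then CC and SHAP can be computed deterministically in times*
$$(N\kappa b)^{O(1)}2^{O(\sqrt{b\log m})}\qquad\text{and}\qquad(N\kappa b)^{O(1)}2^{O(\sqrt{b\log(mn)})},$$
*respectively. Under ETH, the exponent for CC is optimal even when $\kappa\le2$, and its dependence on $\kappa$ cannot be removed.*

## 5 A Precision Hierarchy for GAMs

### 5.1 Continuous versus discrete inputs

A non-constant component on an enumerable discrete domain has at least two plateaus, so it lies in the last row of the table.

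**Corollary 1.** *Assume ETH. For both CC and SHAP, every library without plateaus admits, for each $\delta\in(0,1)$, an algorithm with running time $O(N^{O(1/\delta)}\varepsilon^{-\delta})$. No library over enumerable discrete domains does.*

This is consistent with the pseudo-polynomial algorithm of [1], which restricts the weights.

### 5.2 SHAP versus CC

SHAP fixes a random set of features to their values in $x$. In effect, this gives each component one more plateau, whose probability can be close to $1$.

**Corollary 2.** *Assume ETH. CC can be computed in time $N^{O(1)}\varepsilon^{-o(1)}$ exactly when $a\le1$. SHAP cannot be computed in this time for any library.*

The claim about SHAP is proved at the end of Appendix F.

## 6 Proof Outline

### 6.1 Algorithms

Let $X_i=\beta_if_i(z_i)$. Constant summands only shift the threshold, so we discard them. Call an interval *$B$-good* if, on that interval, the cumulative distribution function (CDF) of $\sum_iX_i$ is within $2^{-B}$ of a polynomial of degree less than $B$. Dyadic intervals are half-open on the right.

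The key is a trade-off at each scale. If many summands are wide compared with the scale, they smooth the sum. If few are wide, the singularities of the sum form few clusters.

**Proposition 1.** *Suppose each component has at most $m$ pieces, flatness at most $\kappa$, and at most one plateau. Let $B!\ge2n$. Put $K=1$ if there is no plateau, and otherwise put $K=\min\{n,\lceil2(B+1)/(1-p)\rceil\}$, where $p$ is the largest plateau probability. Let $M=(r+1)mK+1$. Among the dyadic intervals of any given length, at most $(n\kappa MB)^{O(1)}2^{O(\sqrt{B\log M})}$ are not $B$-good.*

We can therefore convolve the summands along a balanced tree and compress the CDF after each step.

**Proposition 2.** *For such components, the CDF of $\sum_iX_i$ can be evaluated within $2^{-b}$ in time $(N\kappa b)^{O(1)}2^{O(\sqrt{b\log M'})}$. Here $M'=2m$ if there is no plateau, $M'=2mb$ if $p$ is at most a constant below $1$, and $M'=2mn$ in general. For arbitrary components, time $N^{O(1)}2^{O(b)}$ suffices.*

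**Proposition 3.** *CC reduces to one CDF evaluation. SHAP reduces to $2n$ evaluations with $b+O(\log n)$ bits, in which each component gains at most one point piece and keeps its flatness.*

Propositions 2 and 3 give all the upper bounds in Theorems 1 and 2.

### 6.2 Lower bounds

Our reductions create a singularity of the CDF at a known point when a Subset Sum instance is solvable. With two plateaus, this singularity is a jump.

**Proposition 4.** *The three lower bounds $2^{\Omega(b)}$ in Theorem 1 hold.*

In the other cases the singularity is very weak, and its form depends on the component. We arrange that all solutions contribute with the same Fourier phase, so that they cannot cancel. A high-order finite difference then detects them.

**Proposition 5.** *The three remaining lower bounds in Theorem 1 hold.*

**Proposition 6.** *Assume ETH, in the setting of Theorem 2. For some $\delta>0$, CC cannot be computed in time $(Nb)^{O(1)}2^{\delta\sqrt{b\log m}}$ when $\kappa\le2$. It also cannot be computed in time $(Nb)^{O(1)}(\kappa2^b)^{\delta}$ when $m=2$.*

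## 7 Practical Implications

Discretization is proposed in [1] as a way to make explanations tractable. For CC and SHAP, discretizing the inputs without quantizing the weights can raise the worst-case cost of precision. Clipping a component can do the same. These conclusions are asymptotic, and we have not optimized the polynomial factors.

## 8 Related Work

The closest work is [1], whose hardness results for CC and SHAP build on [2, 3]. Later papers study sufficient explanations of neural additive models [17], their extension to feature interactions [18], and verified bounds on SHAP for neural networks [19].

Deterministic approximation schemes are known for counting knapsack solutions [5], for sums of independent integer variables [6], and for volumes of truncated cubes [7, 8]. All have running times polynomial in $1/\varepsilon$. Our $2^{O(b)}$ upper bound is a routine use of this approach. The jump test of Proposition 4 is likewise close to known ETH arguments for knapsack problems [16]. The main new content is the subexponential bounds for general components, together with matching hardness for each component.

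Several ingredients come from earlier work. Repeated approximate convolution appears in [7], and piecewise polynomial arithmetic on distributions is used numerically in [12]. Dyer and Frieze [4] extracted knapsack counts from the piecewise polynomial volume of a truncated cube. Grouping items is standard in lower bounds for $k$-SUM [15]. The integral formula for Shapley values is Owen's [10], and quadrature is applied to Shapley values of product games in [11]. Lemma 2 is a quantitative version of the classical bound on the singular support of a convolution, and uses the cutoff functions of [13].

## 9 Limitations and Future Work

The guarantees are additive, assume independent features, and leave the constants in the exponents open. Components are listed piece by piece. Deep networks and general discrete domains given succinctly in the input can have exponentially many pieces, and we do not classify them. Feature interactions are a natural next case.

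## 10 Conclusion

The #P-hard entries for CC and SHAP conceal four different growth rates. The query and the number of plateaus determine which one applies.

---

# Appendix

Appendix A collects the analytic tools. Appendices B–G prove Propositions 1–6 in order.

## A Analytic Tools

We use four classical facts. Below, $q$ is a real polynomial of degree at most $d$ and $J$ is an interval.

- **Remez.** If $E\subseteq J$ has positive measure, then $\sup_J|q|\le(4|J|/|E|)^d\sup_E|q|$.
- **Markov.** $\sup_J|q'|\le2d^2\sup_J|q|/|J|$.
- **Koebe's growth theorem.** If $h$ is holomorphic and injective on $|y-t|<\rho$, then $\frac29\rho|h'(t)|\le|h(y)-h(t)|\le2\rho|h'(t)|$ on $|y-t|=\rho/2$.
- **Erdélyi [14].** If $\lambda>0$ and $\chi\in C_c^\infty$ equals $1$ near $0$, then for every $d$, as $\xi\to\infty$,
$$\int_0^\infty\chi(u)u^{\lambda-1}e^{\mathrm i\xi u}\,du=\Gamma(\lambda)e^{\mathrm i\pi\lambda/2}\xi^{-\lambda}+O(\xi^{-d}).$$

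**Lemma 1.** *Let $\beta g(z)$ be non-constant, with at most $m$ pieces, flatness at most $\kappa$, oscillation $W$ and CDF $F$.*

*(i) There is a set $C$ of at most $(r+1)m$ algebraic numbers outside which $F$ is analytic and, with $A=18$,*
$$|F^{(d)}(t)|\le d!\,\big(A/\operatorname{dist}(t,C)\big)^d\qquad(d\ge1).\tag{1}$$

*(ii) The non-atomic part of the law gives each interval of length $\eta$ mass at most $4(\kappa\eta/W)^{1/r}$.*

*Proof.* (i) Put the plateaus of $\beta g$ in $C$. For every piece $J$ on which $q=\beta g|_J$ is non-constant, add the values of $q$ at the endpoints of $J$ and the real parts of its complex critical values.

Let $\rho=\operatorname{dist}(t,C)>0$. The disc $|y-t|<\rho$ contains no critical value. Hence each solution of $q(z)=t$ in $J$ extends to a holomorphic injective branch $h$ of $q^{-1}$ on the disc. On the real diameter, $h$ is real and monotone, and it stays in $J$ because it cannot reach an endpoint. By the same reasoning, these branches account for every preimage of the diameter. So, on the diameter,
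$$F(y)-F(t)=\sum_h\pm\,d_h\,\big(h(y)-h(t)\big),$$
where $d_h$ is the input density on the relevant piece and the signs make each term increasing.

By Koebe's theorem, on the circle $|y-t|=\rho/2$ the right side has modulus at most
$$9\sum_hd_h|h(t+\rho/2)-h(t)|=9\big(F(t+\rho/2)-F(t)\big)\le9.$$
Cauchy's estimate gives (1).

(ii) Let $c$ be the centre of the interval, and let $E$ be its preimage in a non-constant piece $J$. Then $\sup_J|q-c|\ge W/(2\kappa)$ and $\sup_E|q-c|\le\eta/2$. Remez's inequality gives $|E|/|J|\le4(\kappa\eta/W)^{1/r}$. Average over the pieces. ∎

For a sum of independent variables, the non-atomic mass of an interval is at most the sum of the bounds in (ii). This follows from a union bound over a summand that is not at one of its atoms.

**Lemma 2.** *Let $\mu_1,\dots,\mu_n$ be probability laws satisfying (1) with finite sets $C_i$ and a constant $A\ge2$. For $s>0$ and an integer $D\ge1$, there are functions $\chi_i:\mathbb R\to[0,1]$ with the following properties.*

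*(i) $\chi_i=1$ within distance $s/2$ of $C_i$, and $\chi_i=0$ at distance at least $s$.*

*(ii) $(1-\chi_i)\mu_i$ has a $C^{D-1}$ density whose derivative of order $d-1$ is bounded by $(4AD/s)^d$, for $1\le d\le D$.*

*(iii) Put $\nu_i=\chi_i\mu_i$ and $\nu=\nu_1*\dots*\nu_n$. The CDF $R$ of $\mu_1*\dots*\mu_n-\nu$ satisfies $|R^{(D)}|\le n(4AD/s)^D$.*

*Proof.* Convolve the indicator of $\{\operatorname{dist}(\cdot,C_i)\le3s/4\}$ with $D$ uniform densities on $[-s/(4D),s/(4D)]$. This gives (i), and also $|\chi_i^{(j)}|\le(4D/s)^j$ for $j<D$.

On the support of $1-\chi_i$, (1) bounds the $j$th derivative of the CDF by $(2AD/s)^j$ for $1\le j\le D$. Leibniz's rule gives (ii). Finally,
$$\mu_1*\dots*\mu_n-\nu=\sum_i\nu_1*\dots*\nu_{i-1}*(\mu_i-\nu_i)*\mu_{i+1}*\dots*\mu_n.$$
In each term, place all derivatives on $\mu_i-\nu_i$. The other factors have mass at most $1$, which gives (iii). ∎

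## B Proof of Proposition 1

Fix the length $|I|$ of the dyadic intervals. Apply Lemma 2 with $D=B$ and $s=8AB|I|$. On $I$, the function $R$ is within $n2^{-B}/B!\le2^{-B-1}$ of its Taylor polynomial of degree $B-1$. The CDF of $\nu$ varies on $I$ by at most $\nu(I)$. Hence
$$\nu(I)\le2^{-B-1}\quad\Longrightarrow\quad I\text{ is }B\text{-good}.\tag{2}$$

Set
$$m'=(r+1)m,\qquad k=\Big\lceil\sqrt{B/\log M}\Big\rceil,\qquad\theta=\frac{2^{-(B+1)/k}}K,\qquad\Lambda=2\kappa\Big(\frac{4m'}\theta\Big)^r.$$
Call $X_i$ *wide* if its oscillation is at least $\Lambda s$, and let $K'$ be the number of wide summands. For a wide summand, $\nu_i$ is supported on at most $m'$ intervals of length $2s$. By Lemma 1(ii), its non-atomic part has mass at most $\theta$. Every other $\nu_i$ is supported on one interval of length $\Lambda s$.

We claim that, apart from mass at most $2^{-B-1}$, the measure $\nu$ is supported on at most $M^k$ intervals of length $n\Lambda s$.

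*No plateau.* If $K'\ge k$, the total mass of $\nu$ is at most $\theta^k=2^{-B-1}$. Otherwise, choosing one interval for each wide summand covers the support with at most $(m')^k$ intervals.

*Plateaus, with $K'>K$.* Then $K\ge2(B+1)/(1-p)$, so $\theta\le(1-p)/2$. The total mass of $\nu$ is at most
$$(p+\theta)^K\le e^{-K(1-p)/2}\le2^{-B-1}.$$

*Plateaus, with $K'\le K$.* Split each wide $\nu_i$ into its atom and its non-atomic part, and expand the convolution. The terms with at least $k$ non-atomic wide factors have total mass at most $\binom{K'}k\theta^k\le2^{-B-1}$. To cover the other terms, choose fewer than $k$ wide summands and one interval for each. There are at most $(Km'+1)^k=M^k$ choices.

This proves the claim. By (2), a dyadic interval that is not good must meet one of the covering intervals. So there are at most $M^k(8ABn\Lambda+2)$ such dyadic intervals. Finally,
$$M^k\le M2^{\sqrt{B\log M}}\qquad\text{and}\qquad\Lambda\le2\kappa(4M)^r2^{2r\sqrt{B\log M}}.\qquad∎$$

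## C Proof of Proposition 2

**Lemma 3.** *Suppose $F$ is within $e$ of a polynomial of degree less than $B$ on $I=[u,u+|I|)$. Suppose also that $F$ is known within $e$ at the points $u+j|I|/(4B^2)$, for $0\le j<4B^2$. Then a linear program finds a polynomial of degree less than $B$ that is within $9e$ of $F$ on $I$.*

*Proof.* Ask for a polynomial $q$ within $2e$ of the given values. The promised polynomial $q^*$ is feasible, and any solution has $|q-q^*|\le4e$ on the grid. Markov's inequality gives $\sup_I|q-q^*|\le4e+\frac12\sup_I|q-q^*|$. Thus $|q-q^*|\le8e$ on $I$. ∎

**Setup.** Let $B=b+c\lceil\log(N\kappa)\rceil$ for a large constant $c$, and let $\varepsilon_0=2^{-B}$. Multiply all summands and the threshold by a common denominator, so that all atoms are integers. By Lemma 1(ii), we can choose $L=(NB)^{O(1)}$ so that every partial sum has two properties:

- it lies in $(-2^L,2^L)$;
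- its non-atomic mass on any interval of length $2^{-L}$ is at most $\varepsilon_0$.

A dyadic interval of length $2^{-L}$ has no integer in its interior, so it is good.

Arrange the summands in a balanced binary tree. At a node of height $j$, we approximate the CDF $F$ of its partial sum by a piecewise polynomial $G$ with uniform error at most $42^{j+1}\varepsilon_0$. We set $G=0$ below $-2^L$ and $G=1$ from $2^L$ on. The other pieces come from repeatedly bisecting $[-2^L,0)$ and $[0,2^L)$.

**Leaves.** Bisect $I$ unless $|I|=2^{-L}$ or $\operatorname{dist}(I,C_i)>8AB|I|$. Only $O(mB)$ intervals of each length are bisected. The final intervals are good, by (2) or by the choice of $L$. Evaluate $F$ within $\varepsilon_0$ by root isolation and apply Lemma 3.

**Internal nodes.** Let the children have CDFs $F_1,F_2$ and approximations $G_1,G_2$ with error at most $e=42^j\varepsilon_0$. We verify below that $G_2$ has total variation at most $2$. Compute the rational piecewise polynomial $H=G_1*dG_2$ exactly. Since
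$$H-F=(G_1-F_1)*dG_2+(G_2-F_2)*dF_1,$$
we have $|H-F|\le3e$.

For an interval $I$, round the grid values of $H$ to multiples of $\varepsilon_0$. Run the program of Lemma 3 with parameter $4e$. Accept its output $q$ if $|q-H|\le39e$ throughout $I$, which Sturm sequences decide. If the program is infeasible or the check fails, bisect $I$.

On a good interval, Lemma 3 gives $|q-F|\le36e$, so $q$ is accepted. Any accepted $q$ satisfies $|q-F|\le42e$, as required.

**Size and variation.** Internal nodes bisect only intervals that are not good, and there are $O(L)$ lengths. By Proposition 1, every approximation has at most
$$P=(N\kappa B)^{O(1)}2^{O(\sqrt{B\log M})}$$
pieces. Every error is at most $e^*=42^2n^6\varepsilon_0$.

The variation of $G$ splits into at most $PB$ monotone stretches and $P+1$ jumps. Each contributes at most the corresponding increase of $F$ plus $2e^*$. So the total variation is at most $1+6e^*PB$. Since $M\le N^{O(1)}$,
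$$\log(n^6PB)=O\big(B/\sqrt c+\log B\big).$$
For large $c$, this gives $6e^*PB\le1$ and $e^*\le2^{-b}$. The induction is complete.

**Running time.** We write each polynomial in the local coordinate of its interval. The rounding then keeps all stored coefficients to $B^{O(1)}$ bits, so the total time is polynomial in $N$, $B$ and $P$. If $b\ge\log(N\kappa)$, then $B=O(b)$ and $M=O(M')$. Otherwise $\sqrt{B\log M}=O(\log(N\kappa))$. Both cases give the stated bound.

**Arbitrary components.** Take $B=b+O(\log n)$, and rescale and choose $L$ as above. Round each summand up to a multiple of $2^{-L}$. This leaves its atoms in place and changes its CDF by at most $\varepsilon_0$. Then replace it by $2^B$ equally likely approximate quantiles, found by binary search. Convolve these laws one at a time, returning to $2^B$ quantiles after each step.

Each replacement changes a CDF by $O(\varepsilon_0)$, and convolution with a probability law does not increase this error. The total error is $O(n\varepsilon_0)$, and the time is $N^{O(1)}2^{O(b)}$. ∎

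## D Proof of Proposition 3

The value $v(S)$ is the CDF of $\sum_{i\notin S}(-X_i)$ at $\beta_0+\sum_{i\in S}\beta_if_i(x_i)$. CC equals $v(S)$ or $1-v(S)$.

For SHAP, the beta integral gives Owen's formula $\phi_i=\int_0^1\psi(\lambda)\,d\lambda$, where
$$\psi(\lambda)=\sum_{S\not\ni i}\lambda^{|S|}(1-\lambda)^{n-1-|S|}\big(v(S\cup\{i\})-v(S)\big).$$
This polynomial has degree less than $n$, and on $[0,1]$ it satisfies $|\psi|\le1$ and $|\psi'|\le2n$. Gauss–Legendre quadrature with $n$ nodes integrates it exactly, using positive weights that sum to $1$. It therefore suffices to compute the nodes, weights and values to $b+O(\log n)$ bits.

Each value $\psi(\lambda)$ is a difference of two CDF values. In both, every $X_j$ with $j\ne i$ is independently replaced by $\beta_jf_j(x_j)$ with probability $\lambda$. This adds one point piece whose value is already in the range of the component, so the flatness is unchanged. ∎

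## E Proof of Proposition 4

In Appendices E and F, fix a member $g$ of the library with $a$ plateaus. Constants may depend on $g$, but not on $k$ or $\ell$, and $\ell$ is sufficiently large. The Subset Sum instance has items $u_1,\dots,u_\ell$ and target $u_0$. We write $u(T)=\sum_{i\in T}u_i$.

Let $Y$ be an affine image of $g(z)$ with algebraic coefficients, chosen separately in each case. Let $Y_1,Y_2,\dots$ be independent copies. For positive integers $w_i$, define $X$ as follows.

- For CC, let $X=\sum_{i=1}^nw_iY_i$.
- For SHAP, fix a rational input $x^*$ at which $Y$ has the value $y^*$. Draw $\bar S\subseteq[n]$, giving each set of size $j$ probability $\pi_j=j!(n-j)!/(n+1)!$. Let $X=\sum_{i\in\bar S}w_iY_i+\sum_{i\notin\bar S}w_iy^*$.

Write $F_X$ for the CDF of $X$.

**Lemma 4.** *Let $n,w_i,|t|\le2^{O(\ell)}$ and $b\ge\ell$. Suppose $t$ is rational and at distance at least $2^{-O(b)}$ from every atom of $X$. Then $F_X(t)$ can be found within $2^{-b}$ using one query with $O(b)$ bits of precision, on a GAM over $\{g\}$ with at most $n+1$ features and $O(b)$-bit coefficients.*

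*Proof.* The inequality $\sum_iw_iY_i\le t$ can be written as $\beta_0+\sum_i\beta_ig(z_i)\ge0$ with $\beta_i=\pm w_i$. Round $\beta_0$ to $O(b)$ bits. This moves $t$ across no atom, so by Lemma 1(ii) it changes $F_X(t)$ by at most $2^{-b-2}$. For CC, query $S=\emptyset$.

For SHAP, add the term $w_0(Y_0-y^*)$ to the left side of the inequality, and explain the input $(x^*,\dots,x^*)$. Then
$$\phi_0=F_X(t)-\Pr[X+w_0(Y_0-y^*)\le t].$$
Since $|X-t|\le2^{O(\ell)}$,
$$\phi_0=\Pr[Y\ne y^*]\,F_X(t)-\Pr[Y<y^*]\ \pm\ \Pr\big[0<|Y-y^*|\le2^{O(\ell)}/w_0\big].$$
A large enough $w_0=2^{O(b)}$ makes the last term negligible, by Lemma 1(ii). The other two probabilities are fixed algebraic numbers, and $\Pr[Y\ne y^*]>0$. Solve for $F_X(t)$. ∎

**Lemma 5.** *Fix a finite set $V$ of real algebraic numbers containing $0$ and $1$. Let $k$ divide $\ell$, and put $n=k2^{\ell/k}$. Consider two settings.*

- *(P) $k=\ell$, and $0,1$ are the two smallest elements of $V$. Every $y\in V^n$ is called admissible.*
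- *(G) $k\le2\cdot2^{\ell/k}$. A vector $y\in V^n$ is called admissible if it has at most $k$ nonzero entries.*

*In time $n\ell^{O(1)}$, one can compute integers $w_i,t\in[2^\ell,2^{O(\ell)}]$ with the following properties. Every admissible $y$ either has $|w\cdot y-t|\ge1$ or is a "solution", meaning a $0/1$ vector with exactly $k$ ones and $w\cdot y=t$. A solution exists if and only if the Subset Sum instance is positive. In setting (G), $w_{\max}\le2w_{\min}$.*

*Proof.* Split the items into $k$ equal groups. Create a coordinate $(j,T)$ for each subset $T$ of group $j$. For integers $Q$ and $U$ chosen below, let $H=0$ in (P) and $H=Q^{k+1}$ in (G). Set
$$w_{j,T}=U(H+Q^j)+u(T),\qquad t=U\sum_{j=1}^k(H+Q^j)+u_0.$$
With $\sigma_j=\sum_Ty_{j,T}-1$,
$$w\cdot y-t=U\Big(H\sum_j\sigma_j+\sum_jQ^j\sigma_j\Big)+\Big(\sum_{j,T}u(T)y_{j,T}-u_0\Big).\tag{3}$$
View the first bracket as a base-$Q$ expansion. Its digits are the $\sigma_j$ and, in (G), also $\sum_j\sigma_j$.

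For admissible $y$, every nonzero digit has modulus in $[1/\Delta,\Delta]$ for a suitable integer $\Delta$. In (P), each group has two coordinates, so $\Delta=O(1)$. In (G), we can take $\Delta=k^{O(1)}$. Indeed, a fixed multiple of the digit is a nonzero algebraic integer in a fixed number field. Its conjugates are $O(k)$, and its norm has modulus at least $1$.

Take $Q=4\Delta^2$. If some digit is nonzero, the highest one dominates, and the first bracket has modulus at least $1$. The second bracket is $2^{O(\ell)}$ in modulus, so a large enough $U=2^{O(\ell)}$ gives $|w\cdot y-t|\ge1$.

If all digits vanish, every group sums to $1$. In (P), this forces each pair to be $(0,1)$ or $(1,0)$. In (G), each of the $k$ groups has a nonzero entry, so it has exactly one, and that entry is $1$. In both settings, $y$ selects one subset per group, and (3) is the selected item sum minus $u_0$, an integer.

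Finally, $Q^{k+1}=2^{O(\ell)}$, because $k\log k=O(\ell)$ in (G). The remaining bounds on the weights hold for large $U$. ∎

**Completing the proof.** For CC with $a\ge2$, let $V$ be the set of plateaus. For SHAP with $a\ge1$, let $V$ consist of the plateaus and $y^*$, choosing $x^*$ so that $|V|\ge2$. Normalize $Y$ so that the two smallest elements of $V$ are $0$ and $1$, and use setting (P).

The atoms of $X$ are the numbers $w\cdot y$ with $y\in V^{2\ell}$, and each has mass at least $2^{-O(\ell)}$. Let $\eta=2^{-c\ell}$ for a large constant $c$. Up to an error $O(\ell\eta^{1/r})$, the difference $F_X(t+\eta)-F_X(t-\eta)$ equals $\Pr[X=t]$. This is at least $2^{-O(\ell)}$ for a positive instance, and it is $0$ otherwise.

By Lemma 4, two queries with $b=O(\ell)$ and $N=\ell^{O(1)}$ decide Subset Sum. The lower bounds follow from ETH. ∎

## F Proof of Proposition 5

### F.1 Isolating the singularities

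Now let $C$ be the exact set of points where the CDF of $Y$ is not analytic. It is contained in the set of Lemma 1, and it includes both ends of the support.

Bound (1) holds for this smaller set with a larger constant $A$. Near each removed point, use Cauchy's estimate. Elsewhere between the ends of the support, the distances to the two sets are comparable. Beyond the ends, all derivatives vanish.

Take weights from Lemma 5. Apply Lemma 2 to the laws $\mu_i$ of $w_iY_i$, with sets $w_iC$, with $s=1/(2n)$, and with an odd $D$ chosen later. Since $w_i\ge2^\ell$, each $\nu_i$ splits into disjoint parts $\nu_{i,c}$, supported within distance $s$ of $w_ic$. Write $\hat\nu(\xi)=\int e^{\mathrm i\xi u}\,d\nu(u)$.

**Lemma 6.** *For each $c\in C$ there are a rational $\alpha_c\ge0$ and a complex $\zeta_c\ne0$ such that, for suitable constants $D_0$ and $c_1$, whenever $D_0\le D\le2^\ell$ and $\xi\ge2^{c_1\ell}$,*
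$$\hat\nu_{i,c}(\xi)=e^{\mathrm i\xi w_ic}\,\zeta_c\,(w_i\xi)^{-\alpha_c}(1+\eta),\qquad|\eta|\le\frac1{200n}.$$
*We have $\alpha_c=0$ exactly when $c$ is a plateau, and then $\zeta_c$ is its probability. The exponents do not depend on the affine normalization of $Y$.*

*Proof.* Inverse branches of polynomials have convergent Puiseux expansions. So for small $u>0$, the densities of $Y$ at $c+u$ and $c-u$ are convergent series
$$\sum_\lambda a_\lambda^+u^{\lambda-1}\qquad\text{and}\qquad\sum_\lambda a_\lambda^-u^{\lambda-1}.$$
The coefficients are real, and $\lambda$ ranges over the positive multiples of $1/r!$.

Fix a smooth cutoff $\chi$ that equals $1$ near $c$ and has sufficiently small support. Apply Erdélyi's formula to finitely many terms of the series. The remainder can be made as many times differentiable as we wish, so integration by parts controls it. We obtain the asymptotic expansion
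$$\mathbb E\big[\chi(Y)e^{\mathrm i\xi(Y-c)}\big]\sim\Pr[Y=c]+\sum_\lambda\Gamma(\lambda)\big(a^+_\lambda e^{\mathrm i\pi\lambda/2}+a^-_\lambda e^{-\mathrm i\pi\lambda/2}\big)\xi^{-\lambda}.$$

For non-integer $\lambda$, the coefficient vanishes only if $a_\lambda^+=a_\lambda^-=0$. For integer $\lambda$, it vanishes only if $a_\lambda^-=(-1)^{\lambda-1}a_\lambda^+$. If every term vanished, there would be no atom and both densities would be given by one power series. The CDF would then be analytic at $c$, a contradiction. So there is a first nonzero term $\zeta_c\xi^{-\alpha_c}$, with relative error $O(\xi^{-1/r!})$. Affine maps only rescale or conjugate this term.

It remains to change the cutoff. We have
$$\chi(\cdot/w_i)\,\mu_i-\nu_{i,c}=\chi(\cdot/w_i)(1-\chi_i)\,\mu_i.$$
Fix an integer $d\ge\max_c\alpha_c+1$, and let $D_0=d+1$. By Lemma 2(ii), the density of the right side has $d$th derivative bounded by $2^{O(\ell)}$. Its support has length $2^{O(\ell)}$. Integrating by parts $d$ times bounds its Fourier transform by $2^{O(\ell)}\xi^{-d}$.

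The total relative error is therefore $O(\xi^{-1/r!})+2^{O(\ell)}/\xi$. This is at most $1/(200n)$ for large $c_1$. ∎

### F.2 The solutions share one phase

In each case below, we expand $\nu=\sum_{y\in V^n}\nu_y$, where $\nu_y$ is supported within distance $1/2$ of $w\cdot y$. By Lemma 5, admissible vectors that are not solutions put no mass in $(t-\frac12,t+\frac12)$. Let $\nu_*$ be the sum of all the other terms.

We show that for a large constant $c_2$ and all $\xi\ge\Xi:=2^{c_2\ell}$,
$$e^{-\mathrm i\xi t}\hat\nu_*(\xi)=\xi^{-\gamma}\big(Z\omega+E(\xi)\big),\qquad|E(\xi)|\le\frac{Z+\tau}{100}.\tag{4}$$
The quantities in (4) have these properties:

- $\gamma=\Theta(k)$ and $\tau\ge2^{-O(k\ell)}$ are explicit;
- $\omega=(\zeta/|\zeta|)^k$ for a fixed $\zeta\ne0$;
- $Z=0$ on negative instances, and $Z\ge\tau$ on positive ones.

Below, $\zeta_-$ is a fixed rational in $(0,|\zeta|]$.

**CC with no plateau.** Normalize $Y$ so that the two smallest points of $C$ are $0$ and $1$. Use setting (P) with $V=C$, and let $\nu_y$ be the convolution of the $\nu_{i,y_i}$. Only solutions contribute to $\nu_*$, and each has $k$ zeros and $k$ ones. Multiplying the estimates of Lemma 6 gives (4) with
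$$\zeta=\zeta_0\zeta_1,\qquad\gamma=k(\alpha_0+\alpha_1),\qquad Z=|\zeta|^k\sum_{\text{solutions }y}\ \prod_iw_i^{-\alpha_{y_i}},\qquad\tau=\zeta_-^kw_{\max}^{-\gamma}.$$

**CC with one plateau, and SHAP with none.** For CC, translate the plateau to $0$. For SHAP, choose $x^*$ with $y^*\notin C$, and translate $y^*$ to $0$. In both cases, choose a point of $C\setminus\{0\}$ with the smallest exponent $\alpha>0$, and scale it to $1$. Use setting (G) with $V=C\cup\{0\}$.

For CC, define $\nu_y$ as before, and redefine $\pi_j=p^{n-j}$, where $p$ is the plateau probability. For SHAP, apply Lemma 2 conditionally on $\bar S$ and average; the bound on $R^{(D)}$ is preserved. For a vector $y$ with $j$ nonzero entries, $\nu_y$ is then $\pi_j$ times the convolution of the $\nu_{i,y_i}$ with $y_i\ne0$.

In both cases, such a vector satisfies
$$\hat\nu_y(\xi)=\pi_j\,e^{\mathrm i\xi w\cdot y}\,(1+\eta)\prod_{i:\,y_i\ne0}\zeta_{y_i}(w_i\xi)^{-\alpha_{y_i}},\qquad|\eta|\le\frac1{100}.$$
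The solutions give the main term of (4), with an error of at most $Z/100$ in $E$, where
$$\zeta=\zeta_1,\qquad\gamma=\alpha k,\qquad Z=\pi_k|\zeta|^k\sum_{\text{solutions }y}\ \prod_{i:\,y_i=1}w_i^{-\alpha},\qquad\tau=\pi_k\zeta_-^kw_{\max}^{-\gamma}.$$

The other vectors in $\nu_*$ have $j>k$ nonzero entries, and there are at most $(n|V|)^j$ of them for each $j$. By the minimality of $\alpha$, each satisfies
$$|\hat\nu_y(\xi)|\le\pi_j\big(O(1)\,(w_{\min}\xi)^{-\alpha}\big)^j.$$
We have $w_{\max}\le2w_{\min}$ and $n^k=2^{O(\ell)}$. The ratio $\pi_j/\pi_k$ equals $p^{-(j-k)}$ for CC, and is at most $(n+1)n^k$ for SHAP. So these vectors contribute at most
$$\tau\xi^{-\gamma}\,2^{O(\ell)}\sum_{j>k}\big(O(n)\,\xi^{-\alpha}\big)^{j-k}\le\frac{\tau\xi^{-\gamma}}{100}$$
when $c_2$ is large. This proves (4). The bound $\tau\ge2^{-O(k\ell)}$ always holds for SHAP. For CC it holds when $n=O(k\ell)$, which F.4 arranges.

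### F.3 Detecting the singularity

Let $h=\Xi^{-2}$, and let $D$ be the least odd integer above $c_3k$, for a large constant $c_3$. We take $k$ large enough that $\gamma\ge3$ and $D\ge D_0$. Define
$$\mathcal T=\frac\pi{2^D}\sum_{j=0}^D(-1)^j\binom DjF_X\big(t+(D-2j)h\big).$$
All the evaluation points lie in $(t-\frac12,t+\frac12)$. There, $F_X$ is the sum of a constant, the smooth part $R$, and the CDF of $\nu_*$.

The constant cancels. By Lemma 2(iii), $R$ contributes at most $\pi n(8ADnh)^D$, which is at most $\Xi^{-D}$ for large $c_2$. By (4), $\hat\nu_*$ is integrable. Since $D$ is odd, Fourier inversion shows that $\nu_*$ contributes
$$\pm\int_0^\infty\sin^D(\xi h)\,\operatorname{Re}\big(e^{-\mathrm i\xi t}\hat\nu_*(\xi)\big)\frac{d\xi}\xi.$$
As $|\hat\nu_*|\le1$, the range $\xi\le\Xi$ contributes at most $(\Xi h)^D=\Xi^{-D}$. Substituting $u=\xi h$ in the remaining range gives
$$|\mathcal T|=h^\gamma\left|\int_{1/\Xi}^\infty\frac{\sin^Du}{u^{\gamma+1}}\operatorname{Re}\big(Z\omega+E(u/h)\big)\,du\right|\ \pm\ 2\Xi^{-D}.$$

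Let $J=\int_0^\pi u^{-\gamma-1}\sin^Du\,du$, so $J\ge2^{-D}\pi^{-\gamma-1}$. We need three estimates.

- The part of $J$ below $1/\Xi$ is at most $\Xi^{-(D-\gamma)}\le J/100$, because $D\ge2\gamma$.
- For $u\in[0,\pi]$ we have $u+j\pi\ge(j+1)u$. Hence $\int_\pi^\infty u^{-\gamma-1}|\sin u|^D\,du\le J\sum_{j\ge2}j^{-4}<0.09J$.
- We have $\tau Jh^\gamma\ge2^{-O(k\ell)-D}$, with a constant independent of $c_3$. So for large $c_3$, $2\Xi^{-D}\le0.01\,\tau Jh^\gamma$.

On a negative instance, these give $|\mathcal T|\le0.03\,\tau Jh^\gamma$, whatever $\omega$ is. On a positive instance, $|E|\le0.02Z$. If also $|\operatorname{Re}\omega|\ge1/2$, the integrand has one sign on $[1/\Xi,\pi]$, and
$$|\mathcal T|\ge(0.99\cdot0.48-0.09\cdot1.02)\,ZJh^\gamma-2\Xi^{-D}\ge0.37\,\tau Jh^\gamma.$$

To secure the phase condition, run the test twice. The second run doubles $k$ and $\ell$ by adding groups of zero items, which replaces $\omega$ by $\omega^2$. If $|\operatorname{Re}\omega|<1/2$, then $|\operatorname{Re}\omega^2|>1/2$. Accept if either run finds $|\mathcal T|>0.2\,\tau Jh^\gamma$.

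This threshold is computable to within one percent in polynomial time, by integrating the Taylor series of $\sin^Du$ term by term. The only possible atom of $X$ is $0$, which is far from $t$. So by Lemma 4, **Subset Sum reduces to $O(k)$ queries with $b=O(k\ell)$ and $N\le n\ell^{O(1)}$.**

### F.4 Choosing the parameters

*CC with no plateau.* Here $k=\ell$, so $N=\ell^{O(1)}$ and $\sqrt b=O(\ell)$.

*CC with one plateau.* Pad with zero items so that $\ell=k\log k$ for a power of two $k$. This changes $\ell$ by at most a constant factor. Setting (G) applies in both runs, and $n=O(k^2)=O(k\ell)$. Thus $N=\ell^{O(1)}$ and $b=O(\ell^2/\log\ell)$, so $\sqrt{b\log b}=O(\ell)$.

In these two cases, an algorithm with time $(Nb)^{O(1)}2^{\delta E}$ solves Subset Sum in time $\ell^{O(1)}2^{O(\delta\ell)}$. For small $\delta$, this contradicts ETH.

*SHAP with no plateau.* Let $k$ be a large constant, and pad $\ell$ to a multiple of $k$. Then $N=2^{\ell/k}\ell^{O(1)}$ and $\sqrt{b\log n}=O(\ell)$, with a constant independent of $k$. An algorithm with time $(Nb)^c2^{\delta\sqrt{b\log n}}$, where $c\ge1$, solves Subset Sum in time $2^{O(c\ell/k+\delta\ell)}$. Taking $\delta$ small and then $k$ large contradicts ETH.

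For fixed $k$, these instances have $b=O(\ell)$. They therefore also rule out time $N^{O(1)}2^{o(b)}$ for SHAP. Together with Proposition 4, this completes Corollary 2. ∎

## G Proof of Proposition 6

**Dependence on $m$.** Split the items into $k$ equal groups, and let $U=1+u_0+\sum_{i\ge1}u_i$. Use one feature per group, with $m=2^{\ell/k}$ equally likely intervals indexed by the subsets $T$ of that group. On interval $T$, the component rises linearly from $u(T)$ to $u(T)+U$. It has no plateau and has flatness at most $2$.

For $t\le U$, the CDF of the sum is
$$F(t)=\frac1{k!\,(mU)^k}\sum_{T\subseteq[\ell]}\big(t-u(T)\big)_+^k.$$
Take its finite difference of order $k+1$ at the points $u_0+(j-k)/(k+1)$, for $0\le j\le k+1$. Terms with $u(T)>u_0$ vanish at all these points. Terms with $u(T)<u_0$ are polynomials of degree $k$ there, so the difference removes them. What remains is the number of solutions divided by $k!\,(mU(k+1))^k$.

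Hence $b=O(k\ell)$ bits suffice, and $\sqrt{b\log m}=O(\ell)$. Taking $k$ to be a large constant contradicts ETH, as in F.4.

**Dependence on $\kappa$.** Use setting (P) of Lemma 5 with $V=\{0,1\}$, and let $\eta=1/(4\sum_iw_i)$. Give each component two equally likely linear pieces, with ranges $[0,\eta]$ and $[1,1+\eta]$.

The weighted sum lies in $(t-\frac12,t+\frac12]$ with probability at least $2^{-2\ell}$ on positive instances, and with probability $0$ on negative ones. Here $\kappa=2^{O(\ell)}$, $b=O(\ell)$ and $N=\ell^{O(1)}$, so the bound follows from ETH. ∎
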